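\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\DK}{\widehat{\mathsf{K}}}
\newcommand{\DB}{\widehat{\mathsf{B}}}
\newcommand{\Op}{\mathsf{O}}
\newcommand{\TBM}{[\mathsf{tB}^\mathtt{MS}]}
\newcommand{\TBMF}{[\mathsf{tB}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\KM}{[\mathsf{K}^\mathtt{MS}]}
\newcommand{\KMF}{[\mathsf{K}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\WE}{[\mathsf{K}^\mathtt{WE}]}
\newcommand{\IE}{[\mathsf{K}^\mathtt{IE}]}
\newcommand{\SE}{[\mathsf{K}^\mathtt{SE}]}
\newcommand{\Base}{\mathbf{Base}}
\newcommand{\Nest}{\mathbf{Nest}}
\newcommand{\Gen}{\mathtt{Gen}}
\newcommand{\Inst}{\mathtt{Inst}}
\newcommand{\Wit}{\mathtt{Wit}}
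\newcommand{\BF}{\mathtt{BF}}
\newcommand{\BFT}{\mathtt{BF_{tB}}}
\newcommand{\BtoB}{\mathtt{BtoBK_{wh}}}
\newcommand{\Rig}{\mathrm{Rig}}
\newcommand{\Th}{\mathrm{Th}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Knowledge-wh and Nested Rules:\\ A Study of Finite Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang (TARK 2023) proved strong completeness for four single-agent logics of mention-some knowledge-wh on strongly convergent $S4.2$-models with constant domains. Each of these systems has infinitely many rules, with knowledge operators nested to arbitrary depth. We show that one or two axiom schemas can replace all the nested rules. We then determine how far this extends on the same kind of models. Take any nonempty selection from the four mention-some accounts and three mention-all accounts, and any finite number of agents, with or without identity. We give a finite, strongly complete system in every case but one: plain mention-some knowledge $\exists x\K\phi$, taken alone, with at least two agents. In that case we give a strongly complete system with nested rules, and prove that no finite set of schematic axioms and rules preserving validity in each model is complete.
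\end{abstract}

\section{Introduction}

Much of what we know is reported with an embedded question: we know who has the key, or where the train leaves from. On the \emph{mention-some} (MS) account, such a report says that some object is known to be an answer, that is, $\exists x\K\phi(x)$. Wang \cite{Wang17} proposed to study this combination as a single \emph{bundled operator}. The account has competitors, as a small example shows.

\begin{example}
A library has three doors, of which only the first two are open. Carol knows that the first is open, has no opinion about the second, and believes that the third is open. Does she know where one can enter?
\end{example}

On the plain MS account she does. If knowledge-wh is sensitive to false belief (FS) \cite{George}, her mistake about the third door disqualifies her. On a \emph{mention-all} account, her ignorance about the second door already does. In the opposite direction, one may ask only for true belief in place of knowledge \cite{Cath}. We consider the following seven accounts.
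\begin{center}
\begin{tabular}{lll}
$\TBM^x\phi$ & $\exists x(\B\phi\wedge\phi)$ & MS-true belief\\
$\TBMF^x\phi$ & $\exists x(\B\phi\wedge\phi)\wedge\forall x(\B\phi\to\phi)$ & MS-true belief with FS\\
$\KM^x\phi$ & $\exists x\K\phi$ & MS-knowledge\\
$\KMF^x\phi$ & $\exists x\K\phi\wedge\forall x(\B\phi\to\phi)$ & MS-knowledge with FS\\[3pt]
$\WE^x\phi$ & $\forall x(\phi\to\K\phi)$ & weakly exhaustive\\
$\IE^x\phi$ & $\forall x((\phi\to\K\phi)\wedge(\B\phi\to\phi))$ & intermediately exhaustive\\
$\SE^x\phi$ & $\forall x(\K\phi\vee\K\neg\phi)$ & strongly exhaustive
\end{tabular}
\end{center}

The main theorem of Yang \cite[Theorem 4.1]{Yang} gives strongly complete systems for the first four, for one agent, on constant-domain $S4.2$-models. The three mention-all accounts are proposed there for future work.\footnote{Yang reports that an unpublished undergraduate thesis studies the axiomatization of the strongly exhaustive operator. We have not seen that thesis.} Yang's systems rely on rules such as
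\[
\frac{\vdash\psi_0\to\K(\psi_1\to\cdots\K(\psi_n\to\neg\K\phi)\cdots)}
{\vdash\psi_0\to\K(\psi_1\to\cdots\K(\psi_n\to\neg\KM^x\phi)\cdots)}
\qquad(x\text{ not free in }\psi_0,\dots,\psi_n),
\]
one for each $n$. Rules of this shape go back to Thomason \cite{Thomason}; see also \cite{Goldblatt}. Here they do the work of the Barcan formula in a language without ordinary quantifiers. Over $S5$, the logic of $\KM$ needs no such nesting \cite{Wang17}. We ask whether the nesting can be avoided over $S4.2$, where false belief is possible.\footnote{Further results on $\exists x\K$ appear in \cite{PRW,XWang}, and \cite{DY} develops a general theory of bundles without quantifiers. To our knowledge, the present question has not been answered before.}

Our answer has three parts, each valid with or without identity.
\begin{enumerate}
\item In each of Yang's four systems, all rules with $n\geq1$ can be replaced by at most two axiom schemas (Theorem~\ref{single}).
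\item For each of the six accounts other than $\KM$, there is a finite, strongly complete system for any finite number of agents. This remains so after adding finitely many further bundles of the form $\exists x\,\alpha[\phi]\wedge\forall x\,\beta[\phi]$ (Theorem~\ref{multi}).
\item For $\KM$ alone with two or more agents, nested rules still give a strongly complete system. However, no finite calculus whose rules preserve validity in each model is complete (Theorem~\ref{negative}).
\end{enumerate}

For all accounts except $\KM$, we recover enough universal quantification to use the classical Henkin argument for the Barcan formula \cite{Thomason,HC}. In some cases this requires an auxiliary false belief or unknown truth, an idea related to the almost-definability of \cite{FWD}. For $\KM$ we let each world describe only part of the domain. This is suggested by the observation in \cite{PRW} that, on arbitrary frames, $\exists x\K$ does not distinguish constant from increasing domains. The two semantics do differ over $S4.2$ \cite{Yang}, and the additional step is to amalgamate the beliefs held at different worlds. Full proofs are in the appendix.

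\section{First-order $S4.2$-models}

Fix a finite nonempty set $I=\{1,\dots,|I|\}$ of agents, and a countably infinite supply of predicates of each arity $n\geq0$. We use the models of \cite{Yang}, with one relation per agent.

\begin{definition}
A \emph{model} is a tuple $\M=(W,D,(R_i)_{i\in I},\rho)$, where $W$ and $D$ are nonempty, $\rho(P,w)\subseteq D^n$ for each $n$-ary $P$ and $w\in W$, and each $R_i\subseteq W^2$ is reflexive, transitive and \emph{strongly convergent}. The last condition means that for every $w$ there is a $u$ such that $vR_iu$ whenever $wR_iv$. We write $wR_i^\B u$ when $u$ has this property.
\end{definition}

Following Lenzen \cite{Lenzen} and Stalnaker \cite{Stalnaker}, belief is defined by $\B_i\phi:=\DK_i\K_i\phi$, where $\DK_i=\neg\K_i\neg$. We also put $\DB_i=\neg\B_i\neg$. In a model, $R_i^\B\subseteq R_i$ and $\B_i$ is the box of $R_i^\B$. In the propositional logic $\mathbf{S4.2}$, the operator $\B_i$ is a normal $\mathbf{KD45}$ modality, and the following are theorems:
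\[
\K_i\phi\to\B_i\phi,\qquad \B_i\phi\to\B_i\K_i\phi,\qquad
\B_i\phi\to\K_i\B_i\phi,\qquad \neg\B_i\phi\to\K_i\neg\B_i\phi.
\]
We use these standard facts without comment, and omit $i$ when only one agent is under discussion.

\section{Languages and semantics}

We adopt the general format suggested in the conclusion of \cite{Yang}.

\begin{definition}
A \emph{bundle} is a pair $\Op=(\alpha,\beta)$ of propositional modal formulas in one letter $p$ and the operators $\K_i$. Fix a countably infinite set $\X$ of variables. For a finite set $\OO$ of bundles, the language $\LL(\OO)$ is given by
\[
\phi::=P(y_1,\dots,y_n)\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid\K_i\phi\mid\Op^x\phi\qquad(\Op\in\OO).
\]
The language $\LL_\approx(\OO)$ also has atoms $x\approx y$. Write $\alpha[\phi]$ for the result of replacing $p$ by $\phi$. The truth clauses are the usual ones, together with:
\begin{center}
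\begin{tabular}{|lcl|}
\hline
$\M,w,\sigma\vDash\Op^x\phi$ & $\iff$ & $\M,w,\sigma[x\mapsto a]\vDash\alpha[\phi]$ for some $a\in D$, and\\
&& $\M,w,\sigma[x\mapsto b]\vDash\beta[\phi]$ for all $b\in D$.\\
\hline
\end{tabular}
\end{center}
A formula is \emph{valid in} $\M$ if it is true at all worlds under all assignments, and \emph{valid} if it is valid in all models.
\end{definition}

Each of the seven accounts gives a bundle for each agent, with $\top$ for a missing component. For example, $\KM_i=(\K_ip,\top)$ and $\WE_i=(\top,p\to\K_ip)$.

The operator $\Op^x$ binds $x$. We identify formulas that differ only in their bound variables, so that $\phi[y/x]$ is always defined. Remark~\ref{alpha} shows that this convention adds no deductive power. The \emph{modal depth} $\mathrm{md}(\phi)$ counts nested occurrences of both $\K_i$ and $\Op^x$.

\section{The logics}

All the quantifier rules we need pass from a formula $\chi$, true of every $x$, to a consequence $\theta$ of $\forall x\chi$.

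\begin{definition}
For $\Op=(\alpha,\beta)\in\OO$, the \emph{existential} and \emph{universal links of depth $0$} are, respectively, the triples
\[
(x,\ \neg\alpha[\phi],\ \neg\Op^x\phi)\qquad\text{and}\qquad
(x,\ \beta[\phi],\ \alpha[\phi[y/x]]\to\Op^x\phi).
\]
Here $y$ may be $x$. If $(x,\chi,\theta)$ is a link of depth $n$, $x\notin FV(\psi)$, and $\Box$ is some $\K_i$ or $\B_i$, then $(x,\Box(\psi\to\chi),\Box(\psi\to\theta))$ is a link of depth $n+1$.
\end{definition}

If $z$ is free in neither $\chi$ nor $\theta$, then $(z,\chi[z/x],\theta)$ is a link of the same depth. We may therefore rename the variable of a link whenever convenient.

The system $\Base(\OO)$ consists of $\mathbf{S4.2}$ for each $\K_i$, including modus ponens and necessitation, and:
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l}
$\Inst$ & $\Op^x\phi\to\beta[\phi[y/x]]$\\
$\Gen$ & from $\vdash\psi\to\chi$ infer $\vdash\psi\to\theta$, for links $(x,\chi,\theta)$ of depth $0$ with $x\notin FV(\psi)$
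\end{tabular}
\end{center}
With identity, we add $x\approx x$, $\ x\approx y\to(\phi[x/z]\to\phi[y/z])$ and $x\not\approx y\to\K_i(x\not\approx y)$. The system $\Nest(\OO)$ allows $\Gen$ for links of every depth.

We write $\Sigma\vdash\phi$ if $\vdash\bigwedge\Sigma_0\to\phi$ for some finite $\Sigma_0\subseteq\Sigma$. A system is \emph{strongly complete} if every consistent set is true at some world of some model under some assignment.

The finite systems use the schemas below. In each, $\Op$, $\K$ and $\B$ belong to the same agent, and $x$ is not free in $\psi$ or $\eta$. In the last three, $(x,\chi,\theta)$ is any link of depth $0$, for any bundle in $\OO$. Each of those three rows thus stands for finitely many schemas.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l}
$\BtoB$ & $\B\phi[y/x]\to\B\Op^x\phi$ \quad(from \cite{Yang})\\
$\Wit$ & $\DK\Op^x\phi\to\Op^x\B\phi$\\
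$\BF$ & $\Op^x\K\phi\to\K\Op^x\phi$\\
$\BFT$ & $\DK(\psi\wedge\Op^x\phi)\to\Op^x\bigl(\DK\psi\to\DK(\psi\wedge\B\phi\wedge\phi)\bigr)$\\
\hline
$\mathtt{TB1}$ & $\neg\Op^x\neg\B(\psi\to\chi)\to\B(\psi\to\theta)$\\
$\mathtt{TB2}$ & $\B\eta\wedge\neg\eta\wedge\neg\Op^x\bigl(\eta\vee\neg\K(\psi\to\chi)\bigr)\to\K(\psi\to\theta)$\\
$\mathtt{Exh}$ & $\eta\wedge\neg\K\eta\wedge\Op^x\bigl(\eta\wedge\neg\Box(\psi\to\chi)\bigr)\to\Box(\psi\to\theta)$, \ for $\Box\in\{\K,\B\}$
\end{tabular}
\end{center}

In this notation, Yang's systems consist of $\Base$, the rule $\Gen$ for all links nested with $\K$ only, and, for the two FS accounts, $\BtoB$.\footnote{There are two differences of presentation. When $\beta=\top$, Yang omits the trivial $\Inst$ and replaces the universal rules by the equivalent axiom $\alpha[\phi[y/x]]\to\Op^x\phi$. For $\TBMF$, Yang's universal rules have $\B\phi[y/x]$ in place of $(\B\phi\wedge\phi)[y/x]$, and so imply ours. Our arguments apply to either presentation.} Our first theorem removes every nested rule from them.

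\begin{theorem}\label{single}
For one agent, the following finite systems are sound and strongly complete, with or without identity:
\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l}
$\Base(\{\TBM\})\oplus\BFT$,\\
$\Base(\{\TBMF\})\oplus\{\BtoB,\Wit,\BF\}$,\\
$\Base(\{\KM\})\oplus\Wit$,\\
$\Base(\{\KMF\})\oplus\{\BtoB,\Wit,\BF\}$.
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}\label{multi}
For any finite number of agents and any finite set $\OO$ of bundles, the following hold with or without identity.
\begin{enumerate}
\item[(i)] $\Nest(\OO)$ is sound and strongly complete.
\item[(ii)] Suppose that, for every agent $i$, the set $\OO$ contains a bundle $\Op_i$ for $i$ from one of the six accounts other than $\KM$. Choose one for each $i$, and add the following axioms for it to $\Base(\OO)$:
\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|l}
$\TBMF$, $\KMF$ & $\BtoB$, $\Wit$, $\BF$\\
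$\TBM$ & $\mathtt{TB1}$, $\mathtt{TB2}$\\
$\WE$, $\IE$, $\SE$ & $\mathtt{Exh}$
\end{tabular}
\end{center}
The resulting finite system is sound and strongly complete.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendices~\ref{app:sound}--\ref{app:KM}. The idea behind the six accounts in (ii) is that each can express $\forall x\K\phi$ wherever this is needed. With FS, it is equivalent to $\Op^x\K\phi\wedge\neg\Op^x\neg\B\phi$. With $\TBM$, it is equivalent to $\neg\Op^x(\eta\vee\neg\K\phi)$ at worlds where $\eta$ is a false belief. With a mention-all operator, it is equivalent to $\Op^x(\eta\wedge\neg\K\phi)$ at worlds where $\eta$ is an unknown truth. Worlds with no such $\eta$ can be treated directly.

For $\KM$ we use a different property. To make $\exists x\K\phi$ false at a world, it suffices to supply, for each object, one successor at which $\phi$ fails of it. The world itself need not describe that object. The axiom $\Wit$ lets us choose all these successors with compatible beliefs, so that they can share a final cluster.

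\section{Comparisons}

\subsection{Differences}

With a second agent, $\KM$ separates from the other six accounts. To state this precisely, we specify what counts as a calculus.

\begin{definition}\label{calculus}
A \emph{rule} is a finite list of formulas $\pi_1,\dots,\pi_k/\pi_0$; it is an \emph{axiom} if $k=0$. It is \emph{sound} if $\pi_0$ is valid in every model in which $\pi_1,\dots,\pi_k$ are valid.

An \emph{instance} $\pi_1^*,\dots,\pi_k^*/\pi_0^*$ is obtained by choosing, for each predicate $P$ of the rule, a formula $\xi_P$ with distinguished variables $\bar z$, and replacing each atom $P\bar y$ by $\xi_P[\bar y/\bar z]$. The other free variables of the $\xi_P$, called \emph{parameters}, must not occur in the rule.

A \emph{calculus} is a set of sound rules. Its theorems form the least set closed under their instances and under substitution of variables for free variables. A logic is \emph{finitely axiomatizable} if it is the set of theorems of a finite calculus.
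\end{definition}

The finite systems of Section~4 have this form. One writes $Px$ for $\phi$ and nullary predicates for $\psi$ and $\eta$; the restriction on parameters then gives the side conditions on $x$. The same applies to $\Gen$ for links up to any fixed depth.

\begin{theorem}\label{negative}
Let $|I|\geq2$ and $\OO=\{\KM_i\mid i\in I\}$, with or without identity. For $N\geq1$, let $\Diamond_N$ be the string $\DB_1\DK_2\DK_1\DK_2\cdots$, with $N$ alternating operators after $\DB_1$. The formulas
\[
\zeta_N:=\quad\Diamond_N(\neg Py\wedge\KM_1^xPx)\to\KM_1^x\Diamond_N(\neg Py\wedge Px)
\]
are valid. A calculus consisting of finitely many rules, together with any set of axioms of bounded modal depth, proves only finitely many of them.
\end{theorem}

The proof is in Appendix~\ref{app:neg}. In particular, no bound on the depth of $\Gen$ leaves $\Nest(\OO)$ complete for this $\OO$. Theorems~\ref{single}, \ref{multi} and~\ref{negative} together give a classification.

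\begin{corollary}
Let $S$ be a nonempty subset of the seven accounts, and let $\OO$ consist of the bundles in $S$ for all agents. With or without identity, the set of valid formulas is finitely axiomatizable, in the sense of Definition~\ref{calculus}, if and only if $|I|=1$ or $S\neq\{\KM\}$.
\end{corollary}

For several agents, then, adding FS to MS-knowledge makes the logic finitely axiomatizable. The resulting system does not even need axioms connecting different agents.

\subsection{Commonalities}

For one agent, the four MS accounts require exactly the same amount of nesting if no axioms are added.

\begin{proposition}\label{depth}
Each of Yang's four systems, with or without identity, remains strongly complete when its rules are restricted to depth $n\leq1$. Each becomes incomplete when they are restricted to $n=0$.
\end{proposition}

This is also proved in Appendix~\ref{app:neg}. The second half rests on the sensitivity to increasing domains already noted in \cite{Yang}.

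\section{Conclusion}

The four logics of \cite{Yang} have finite axiomatizations without nested rules. Among the combinations of the seven accounts, finite axiomatizability on constant-domain $S4.2$-models fails only for plain MS-knowledge with several agents.

We have not classified arbitrary bundles: Theorem~\ref{multi} axiomatizes all of them, but gives only a sufficient condition for a finite system. Also, Theorem~\ref{negative} concerns rules that preserve validity in each model. It does not address rules that preserve only validity over the whole class of models, such as rules with a freshness condition on a predicate.

\appendix
\section{Appendix}

We write $\phi(c)$ for $\phi[c/x]$, and use the same notation semantically for assigning an object to $x$. For a set $\Gamma$ of formulas, let $\Gamma^\Box=\{\phi\mid\Box\phi\in\Gamma\}$. ``MCS'' means maximal consistent set. For each of the four MS accounts, $\mathbf{S4.2}$ proves
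\begin{equation}\label{ms}
\K p\to\alpha\wedge\beta\qquad\text{and}\qquad\alpha\to\B p\wedge p.
\end{equation}
For each of the three mention-all accounts, it proves
\begin{equation}\label{ma}
\K\neg p\to\alpha\wedge\beta\qquad\text{and}\qquad\beta\to(p\to\K p).
\end{equation}

\begin{remark}\label{alpha}
Even without our convention on bound variables, $\Base$ derives replacement of equivalents and renaming. Suppose that $y=x$ and $\vdash\phi\leftrightarrow\phi'$, or that $y$ is new and $\phi'=\phi[y/x]$. By $\Inst$, $\vdash\Op^x\phi\to\beta[\phi']$. Universal $\Gen$ gives $\vdash\Op^x\phi\to(\alpha[\phi]\to\Op^y\phi')$. Existential $\Gen$, with antecedent $\Op^x\phi\wedge\neg\Op^y\phi'$, gives $\vdash\Op^x\phi\to\Op^y\phi'$. The converse is symmetric.
\end{remark}

\subsection{Soundness}\label{app:sound}

\begin{lemma}\label{derive}
Extend $\Base$ by $\Gen$ for links of depth $1$ nested with $\K$. This system derives $\Wit$ for all four MS accounts, $\BF$ for the two FS accounts, and $\BFT$ for $\TBM$.
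\end{lemma}

\begin{proof}
\emph{$\Wit$.} Both $\beta[\B\phi]$ and $\B\phi\to\alpha[\B\phi]$ are theorems, so universal $\Gen$ gives $\vdash\B\phi\to\Op^x\B\phi$. By \eqref{ms}, $\vdash\DK\alpha[\phi]\to\B\phi$. Hence $\vdash\neg\Op^x\B\phi\to\K(\top\to\neg\alpha[\phi])$. Existential $\Gen$ of depth $1$ gives $\vdash\neg\Op^x\B\phi\to\K\neg\Op^x\phi$.

\emph{$\BF$.} By $\Inst$, the formula $\Op^x\K\phi$ implies $\B\K\phi\to\K\phi$, hence $\neg\B\phi\vee\K\phi$, hence $\K(\B\phi\to\phi)$. Universal $\Gen$ of depth $1$ gives
\[
\vdash\Op^x\K\phi\to\K(\alpha[\phi]\to\Op^x\phi).
\]
By \eqref{ms}, $\vdash\alpha[\K\phi]\to\K\alpha[\phi]$. Thus $\vdash\Op^x\K\phi\wedge\neg\K\Op^x\phi\to\neg\alpha[\K\phi]$, and existential $\Gen$ of depth $0$ yields $\BF$.

\emph{$\BFT$.} Put $\xi=\DK\psi\to\DK(\psi\wedge\B\phi\wedge\phi)$. Since $\vdash\K\phi\to\xi$, we have $\vdash\B\phi\to\B\xi$. Therefore $\DK(\psi\wedge\B\phi\wedge\phi)$ implies $\B\xi\wedge\xi$, which implies $\Op^x\xi$ by universal $\Gen$. So $\vdash\neg\Op^x\xi\to\K(\psi\to\neg\alpha[\phi])$. Apply existential $\Gen$ of depth $1$.
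\end{proof}

\begin{proposition}\label{sound}
All axioms of Theorems~\ref{single} and~\ref{multi} are valid, and all their rules preserve validity in each model.
\end{proposition}

\begin{proof}
For any link $(x,\chi,\theta)$, if $\chi(a)$ holds at a world for all $a\in D$, then $\theta$ holds there. At depth $0$ this is the truth clause. The induction step holds because $\K_i$ and $\B_i$ are boxes of relations and the domain is constant. Hence $\Gen$ is sound at every depth. The rest of $\Base$ is immediate, and Lemma~\ref{derive} covers $\Wit$, $\BF$ and $\BFT$.

For $\BtoB$, suppose $\B\phi(a)$ holds at $w$ and $wR^\B u$. Then $\K\phi(a)$, and so $\alpha[\phi(a)]$, holds at $u$. If $\B\phi(b)$ holds at $u$, it holds at $w$, so $\phi(b)$ holds at $u$. Thus $\Op^x\phi$ holds at $u$.

For the remaining schemas put $\delta=\psi\to\chi$. By the first paragraph, it suffices to show that the antecedent implies $\Box\delta(a)$ for all $a$, where $\Box$ is the box in the consequent. Suppose $\Box\delta(a)$ fails. In $\mathtt{TB1}$, the formula $\neg\B\delta(a)$ is then a true belief. In $\mathtt{TB2}$, so is $\eta\vee\neg\K\delta(a)$, since $\eta$ is believed. In $\mathtt{Exh}$, the formula $\eta\wedge\neg\Box\delta(a)$ is true but not known, so $\beta$ fails of it by \eqref{ma}. Each case contradicts the antecedent.
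\end{proof}

\subsection{Canonical models}\label{app:can}

Here we prove Theorem~\ref{multi} and three of the four cases of Theorem~\ref{single}. Fix one of the systems concerned. Let $\TT$ be the set of all links if the system is $\Nest(\OO)$, and the set of links of depth $0$ otherwise.

\begin{definition}
A set $\Sigma$ is \emph{closed} if, for every $(x,\chi,\theta)\in\TT$ and every $\psi$,
\[
\Sigma\vdash\psi\to\chi(c)\ \text{ for all }c\in\X\qquad\text{implies}\qquad\Sigma\vdash\psi\to\theta.
\]
\end{definition}

A closed set stays closed when finitely many formulas are added, since they can be absorbed into $\psi$. By $\Inst$ and the links of depth $0$, every closed MCS $\Gamma$ satisfies
\begin{equation}\label{witness}
\Op^x\phi\in\Gamma\iff
\alpha[\phi(c)]\in\Gamma\text{ for some }c,\text{ and }\beta[\phi(c)]\in\Gamma\text{ for all }c.
\end{equation}

\begin{lemma}\label{henkin}
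A set is closed if infinitely many variables are not free in it. Every closed consistent set extends to a closed MCS.
\end{lemma}

\begin{proof}
For the first claim, suppose $\Sigma\vdash\psi\to\chi(c)$ for all $c$, and take $c$ not free in $\Sigma,\psi,\chi,\theta$. Then $\vdash\gamma\wedge\psi\to\chi(c)$ for a conjunction $\gamma$ of members of $\Sigma$. Apply $\Gen$ to the link $(c,\chi(c),\theta)$.

For the second, enumerate $\TT$. At the step for $(x,\chi,\theta)$, the current set is a consistent finite extension of the given one, hence closed. If it proves $\theta$, do nothing. Otherwise some $\neg\chi(c)$ can be added consistently, and we add it. Extend the union to an MCS. For each link in $\TT$ this MCS contains $\theta$ or some $\neg\chi(c)$, so it is closed.
\end{proof}

\begin{lemma}\label{canonical}
The system is strongly complete provided that the following holds for every closed MCS $\Gamma$, every $\Box\in\{\K_i,\B_i\mid i\in I\}$, and every $(x,\chi,\theta)\in\TT$ and $\psi$ with $x\notin FV(\psi)$:
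\begin{equation}\label{barcan}
\text{if }\ \Box(\psi\to\chi(c))\in\Gamma\ \text{ for all }c,\quad\text{then }\ \Box(\psi\to\theta)\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Each $\Gamma^\Box$ is consistent and deductively closed, so \eqref{barcan} says that it is closed.

Let $\Sigma$ be consistent. An injective renaming of variables affects neither consistency nor satisfiability, so assume that infinitely many variables are not free in $\Sigma$. Extend $\Sigma$ to a closed MCS $\Gamma_0$. Put $c\sim d$ iff $c\approx d\in\Gamma_0$; without identity, let $\sim$ be equality.

Let $W$ consist of the closed MCSs with the same identity atoms as $\Gamma_0$, and let $D=\X/{\sim}$. Put $\Gamma R_i\Delta$ iff $\Gamma^{\K_i}\subseteq\Delta$. Let $P$ hold of $([c_1],\dots,[c_n])$ at $\Gamma$ iff $Pc_1\dots c_n\in\Gamma$. This is well defined by the identity axioms. Those axioms also derive $c\approx d\to\K_i(c\approx d)$. Hence, for $\Gamma\in W$, every closed MCS extending some $\Gamma^\Box$ is in $W$.

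Each $R_i$ is reflexive and transitive. Given $\Gamma\in W$, Lemma~\ref{henkin} provides $\Theta\in W$ with $\Gamma^{\B_i}\subseteq\Theta$. If $\Gamma R_i\Delta$ and $\K_i\phi\in\Delta$, then $\B_i\phi\in\Gamma$, so $\phi\in\Theta$. Thus $\Delta R_i\Theta$, and $R_i$ is strongly convergent. Likewise, if $\K_i\phi\notin\Gamma$, the closed consistent set $\Gamma^{\K_i}\cup\{\neg\phi\}$ extends to an $R_i$-successor of $\Gamma$.

Call a formula \emph{good} if, under the assignment $c\mapsto[c]$, it is true at exactly the worlds that contain it. Atoms are good, and good formulas are closed under $\neg$, $\wedge$ and $\K_i$. If every $\phi(c)$ is good, then so are all $\alpha[\phi(c)]$ and $\beta[\phi(c)]$, and hence so is $\Op^x\phi$ by \eqref{witness}. By induction on length, all formulas are good. So $\Sigma$ is true at $\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
It remains to verify \eqref{barcan}. For (i) this is immediate, because $(x,\Box(\psi\to\chi),\Box(\psi\to\theta))$ is itself in $\TT$.

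For (ii), fix the agent of $\Box$, and let $\Op=(\alpha,\beta)$ be the bundle chosen for that agent. Put $\delta=\psi\to\chi$ and assume $\Box\delta(c)\in\Gamma$ for all $c$. In particular, $\B\delta(c)\in\Gamma$ for all $c$. Whenever we choose a formula $\eta$ below, we rename $x$ so that $x\notin FV(\eta)$.

\emph{Case 1: $\Op$ is $\TBMF$ or $\KMF$.} First, $\Box\Op^x\delta\in\Gamma$. For $\Box=\B$ this follows from $\BtoB$. For $\Box=\K$, we have $\K\K\delta(c)\in\Gamma$ for all $c$. So $\Op^x\K\delta\in\Gamma$ by \eqref{ms} and \eqref{witness}, and $\BF$ applies.

Second, $\K\neg\Op^x\neg\B\delta\in\Gamma$, and hence $\Box\neg\Op^x\neg\B\delta\in\Gamma$. For otherwise $\Wit$ gives $\Op^x\B\neg\B\delta\in\Gamma$. By \eqref{ms} and \eqref{witness}, some $\B\neg\B\delta(c)$ is then in $\Gamma$, contradicting $\B\delta(c)\in\Gamma$.

Third, $\beta[\neg\B\delta]$ and $\neg\B\delta\to\alpha[\neg\B\delta]$ are theorems, so universal $\Gen$ gives $\vdash\neg\Op^x\neg\B\delta\to\B\delta$. By $\Inst$, $\vdash\Op^x\delta\to(\B\delta\to\delta)$. Hence
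\[
\vdash\Op^x\delta\wedge\neg\Op^x\neg\B\delta\wedge\psi\to\chi.
\]
As $x$ is not free in the antecedent, $\Gen$ lets us replace $\chi$ by $\theta$. Since $\Box$ is normal, the first two steps now give $\Box(\psi\to\theta)\in\Gamma$.

\emph{Case 2: $\Op$ is $\TBM$.} By \eqref{witness}, $\neg\Op^x\neg\B\delta\in\Gamma$. So $\mathtt{TB1}$ gives $\B(\psi\to\theta)\in\Gamma$, which settles $\Box=\B$.

Let $\Box=\K$. Suppose some $\B\eta\wedge\neg\eta$ is in $\Gamma$. Then no $\eta\vee\neg\K\delta(c)$ is in $\Gamma$, so $\neg\Op^x(\eta\vee\neg\K\delta)\in\Gamma$ by \eqref{witness}, and $\mathtt{TB2}$ applies. If there is no such $\eta$, then $\Gamma^\B\subseteq\Gamma$. Since $\B\K(\psi\to\theta)\in\Gamma$, we again have $\K(\psi\to\theta)\in\Gamma$.

\emph{Case 3: $\Op$ is a mention-all operator.} Suppose some $\eta\wedge\neg\K\eta$ is in $\Gamma$. For every $c$ we have $\K\Box\delta(c)\in\Gamma$, hence $\K\neg(\eta\wedge\neg\Box\delta(c))\in\Gamma$. By \eqref{ma} and \eqref{witness}, $\Op^x(\eta\wedge\neg\Box\delta)\in\Gamma$, and $\mathtt{Exh}$ applies. If there is no such $\eta$, then $\Gamma\subseteq\Gamma^\K\subseteq\Gamma^\B$. By maximality and consistency the three sets coincide, and \eqref{barcan} holds because $\Gamma$ is closed.
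\end{proof}

The two FS cases of Theorem~\ref{single} are instances of Theorem~\ref{multi}(ii).

\begin{proof}[Proof of Theorem~\ref{single} for $\TBM$]
We verify \eqref{barcan}. For a universal link, $\theta$ is a theorem because $\beta=\top$. For an existential link we prove the contrapositive.

If $\DK(\psi\wedge\Op^x\phi)\in\Gamma$, then $\DK\psi\in\Gamma$. By $\BFT$ and \eqref{witness}, $\DK(\psi\wedge\alpha[\phi(c)])\in\Gamma$ for some $c$, as required.

If $\DB(\psi\wedge\Op^x\phi)\in\Gamma$, then $\DK(\top\wedge\Op^x\phi)\in\Gamma$. By the previous case, $\DK\alpha[\phi(c)]\in\Gamma$ for some $c$. Hence $\B\phi(c)\in\Gamma$, and so $\B\alpha[\phi(c)]\in\Gamma$. Together with $\DB\psi\in\Gamma$, this gives $\DB(\psi\wedge\alpha[\phi(c)])\in\Gamma$.
\end{proof}

\subsection{MS-knowledge for one agent}\label{app:KM}

Now let $\Op=\KM$, and work in $\Base(\{\Op\})\oplus\Wit$. The two forms of $\Gen$ give:
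\begin{enumerate}
\item[(a)] $\vdash\K\phi(c)\to\Op^x\phi$;
\item[(b)] if $\vdash\K\phi\to\psi$ and $x\notin FV(\psi)$, then $\vdash\Op^x\phi\to\psi$.
\end{enumerate}
From (a) and $\mathbf{S4}$ we get $\vdash\K\phi\to\K\Op^x\phi$. By (b), therefore:
\begin{enumerate}
\item[(c)] $\vdash\Op^x\phi\to\K\Op^x\phi$.
\end{enumerate}

For $V\subseteq\X$, let $\LL_V$ be the set of formulas whose free variables lie in $V$. A \emph{$V$-world} is a maximal consistent subset $\Gamma$ of $\LL_V$ such that $\Op^x\phi\in\Gamma$ implies $\K\phi(c)\in\Gamma$ for some $c\in V$.

A consistent subset of $\LL_V$ extends to a $V$-world if infinitely many variables of $V$ are not free in it. Indeed, for each $\Op^x\phi\in\LL_V$ in turn, add $\Op^x\phi\to\K\phi(c)$ with a fresh $c\in V$. This preserves consistency by (b). Then take a maximal extension in $\LL_V$.

Call $\tau$ \emph{rigid} if $\vdash\DK\tau\to\K\tau$. In that case $\tau$, $\K\tau$ and $\B\tau$ are provably equivalent. Belief formulas and identities are rigid, as are Boolean combinations of rigid formulas. Let $\Rig(\Gamma)$ be the set of rigid members of $\Gamma$.

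\begin{lemma}[Amalgamation]\label{amalgam}
Let $\Gamma$ be a $V$-world and $\Delta$ a $V'$-world, with $V\subseteq V'$ and $\Rig(\Gamma)\subseteq\Delta$. Then $\Gamma\cup\Rig(\Delta)$ is consistent.
\end{lemma}

\begin{proof}
Let $\tau$ be rigid. Then $\DK\Op^x\tau$ implies $\Op^x\B\tau$ by $\Wit$, hence $\Op^x\tau$ by (a) and (b), hence $\K\Op^x\tau$ by (c). So $\Op^x\tau$ is rigid. Moreover $\vdash\tau\to\Op^x\tau$ by (a). By (b), $\vdash\tau\to\psi$ implies $\vdash\Op^x\tau\to\psi$ when $x\notin FV(\psi)$.

Suppose the lemma fails. Then $\vdash\tau\to\neg\gamma$ for some $\tau\in\Rig(\Delta)$ and $\gamma\in\Gamma$. Let $x_1,\dots,x_k$ be the free variables of $\tau$ outside $V$, and put $\tau'=\Op^{x_1}\cdots\Op^{x_k}\tau$. By the first paragraph, $\tau'$ is rigid, $\tau'\in\Delta$, and $\vdash\tau'\to\neg\gamma$. Since $\tau'\in\LL_V$, we get $\neg\tau'\in\Rig(\Gamma)\subseteq\Delta$, a contradiction.
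\end{proof}

\begin{proof}[Proof of Theorem~\ref{single} for $\KM$]
Let $\Sigma$ be consistent. After renaming variables, choose $V_0\subseteq V_1\subseteq\cdots$ with union $\X$ such that $\Sigma\subseteq\LL_{V_0}$, infinitely many variables of $V_0$ are not free in $\Sigma$, and each $V_{n+1}\setminus V_n$ is infinite. List all pairs of a natural number and a formula as $(m_n,\phi_n)_{n\in\omega}$, allowing repetitions, so that $m_n\leq n$ and $\phi_n\in\LL_{V_n}$.

\emph{Step 1: a sequence of worlds.} We construct $V_n$-worlds $\Gamma_n$ with $\Rig(\Gamma_n)\subseteq\Gamma_{n+1}$. Let $\Gamma_0$ extend $\Sigma$. Given $\Gamma_0,\dots,\Gamma_n$, put $\phi=\phi_n$ if $\Gamma_{m_n}\vdash\DK\phi_n$, and $\phi=\top$ otherwise. The set
\[
\Gamma_{m_n}^\K\cup\Rig(\Gamma_n)\cup\{\phi\}\subseteq\LL_{V_n}
\]
is consistent. For otherwise normality of $\K$ and rigidity give $\Gamma_{m_n}\cup\Rig(\Gamma_n)\vdash\K\neg\phi$. Since $\Gamma_{m_n}\vdash\DK\phi$, this contradicts Lemma~\ref{amalgam}. Extend the displayed set to a $V_{n+1}$-world $\Gamma_{n+1}$.

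\emph{Step 2: the final cluster.} Let $Z=\bigcup_n\Gamma_n^\B$. As $\B\phi$ and $\neg\B\phi$ are rigid, for $\phi\in\LL_{V_n}$ we have $\phi\in Z$ iff $\B\phi\in\Gamma_n$. Hence $Z$ is consistent and deductively closed. Let $F$ be the nonempty set of all MCSs of the full language that contain $Z$.

Each $\Theta\in F$ satisfies $\Theta^\K=Z$. If $\phi\in Z$, then $\K\phi\in Z$ by $\B\phi\to\B\K\phi$. If $\phi\notin Z$, then $\K\neg\K\phi\in\Gamma_n$ for large $n$, so $\neg\K\phi\in Z$.

Each $\Theta\in F$ is also an $\X$-world. Suppose $\Op^x\phi\in\Theta$. By (c), $\Op^x\phi\in\Theta^\K=Z$. So some $\Gamma_n$ contains $\B\Op^x\phi$, hence $\DK\Op^x\phi$, hence $\Op^x\B\phi$ by $\Wit$. Then $\K\B\phi(c)\in\Gamma_n$ for some $c$. Thus $\phi(c)\in Z$ and $\K\phi(c)\in\Theta$.

\emph{Step 3: the model.} Let $W=\{\Gamma_n\mid n\in\omega\}\cup F$. Write $V_\Gamma=V_n$ if $\Gamma=\Gamma_n$, and $V_\Gamma=\X$ if $\Gamma\in F$. Put
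\[
\Gamma R\Delta\iff V_\Gamma\subseteq V_\Delta\ \text{ and }\ \Gamma^\K\subseteq\Delta.
\]
This relation is reflexive and transitive. It is strongly convergent because $\Gamma^\K\subseteq Z$ for every $\Gamma\in W$, so that every world sees every member of $F$.

For \emph{every} formula $\phi$, including those outside $\LL_{V_\Gamma}$, we have:
\begin{equation}\label{exist}
\text{if }\Gamma\vdash\DK\phi,\text{ then }\phi\in\Delta\text{ for some }\Delta\text{ with }\Gamma R\Delta.
\end{equation}
For $\Gamma=\Gamma_m$, take $\Gamma_{n+1}$ where $(m_n,\phi_n)=(m,\phi)$. For $\Gamma\in F$, we have $\neg\phi\notin Z$, so $Z\cup\{\phi\}$ extends to a member of $F$.

Put $c\sim d$ iff $c\approx d\in Z$; without identity, let $\sim$ be equality. By rigidity, for $c,d\in V_\Gamma$ we have $c\approx d\in Z$ iff $c\approx d\in\Gamma$. Take the constant domain $D=\X/{\sim}$ and set
\[
\rho(P,\Gamma)=\{([c_1],\dots,[c_k])\mid Pc_1\dots c_k\in\Gamma\}.
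\]

\emph{Step 4: the truth lemma.} We show by induction on length that, under $c\mapsto[c]$, a formula of $\LL_{V_\Gamma}$ is true at $\Gamma$ iff it belongs to $\Gamma$. The atomic cases follow from the definition of $\rho$ and the identity axioms, and the Boolean cases are immediate. The case of $\K$ follows from the definition of $R$ and \eqref{exist}.

If $\Op^x\phi\in\Gamma$, then $\K\phi(c)\in\Gamma$ for some $c$. Every successor contains $\phi(c)$ and, by induction, satisfies it. So $\Op^x\phi$ is true at $\Gamma$.

If $\neg\Op^x\phi\in\Gamma$, then (a) gives $\Gamma\vdash\DK\neg\phi(c)$ for every $c\in\X$, whether or not $c\in V_\Gamma$. By \eqref{exist}, some successor $\Delta$ contains $\neg\phi(c)$. In particular $\phi(c)\in\LL_{V_\Delta}$, so by induction $\phi(c)$ is false at $\Delta$. As $[c]$ ranges over all of $D$, the formula $\Op^x\phi$ is false at $\Gamma$.

Hence $\Sigma$ is true at $\Gamma_0$.
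\end{proof}

\subsection{Lower bounds}\label{app:neg}

To prove underivability we use \emph{increasing-domain structures}. These are like models, except that each world $w$ has its own nonempty domain $D_w$, with $D_w\subseteq D_v$ whenever $wR_iv$. Assignments at $w$, and the quantifiers of a bundle evaluated at $w$, range over $D_w$. Let $\Th(\M)$ be the set of formulas true at all worlds under all such assignments. It is closed under substitution of variables. The word ``model'' continues to mean a constant-domain model.

\begin{proof}[Proof of Proposition~\ref{depth}]
The first claim follows from Lemma~\ref{derive} and Theorem~\ref{single}.

For the second, take the two-element reflexive chain $r<t$, with $D_r=\{0\}$ and $D_t=\{0,1\}$. Let $P$ hold only of $1$ at $t$. The theory of this structure contains the axioms of $\Base$ and is closed under modus ponens, necessitation and the rules of depth $0$. It also contains $\BtoB$, since $\B$ means truth at $t$, and $\Op^x$ is the existential quantifier at $t$. But $\DK\Op^xPx\to\Op^x\B Px$ is false at $r$. This instance of $\Wit$ is valid for all four accounts, by Lemma~\ref{derive} and Proposition~\ref{sound}.
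\end{proof}

We turn to Theorem~\ref{negative}, and write $\Op_i$ for $\KM_i$. For $N\geq1$ define an increasing-domain structure $\M_N$ with worlds
\[
\{r,t\}\cup\{(k,m)\mid1\leq k\leq N,\ m\in\omega\}.
\]
For $i\in\{1,2\}$, the relation $R_i$ consists of all loops and the following pairs:
\begin{itemize}
\item $(k,m)\,R_i\,t$ for all $k,m$;
\item $(k,m)\,R_i\,(k,m')$ if $k<N$ and $m\leq m'$;
\item $(k,m)\,R_i\,(k+1,m')$ if $k<N$, $m\leq m'$ and $k\equiv i\pmod 2$;
\item for $i=2$ only, $r\,R_2\,t$ and $r\,R_2\,(1,m)$ for all $m$.
\end{itemize}
Any further agent has the relation $R_1$. The parity condition prevents one agent from advancing the first coordinate twice, so the relations are transitive. Strong convergence is witnessed by $t$, except where $r$ is its own only successor, in which case it is witnessed by $r$.

The domain of $r$ is the set $D^-$ of negative integers. Every other world has domain $\mathbb{Z}$. Put
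\[
\rho(P,(N,m))=\{m\},\qquad\rho(P,t)=\mathbb{Z},
\]
and let all other extensions be empty. Define the \emph{level} by $\ell(k,m)=k$ and $\ell(r)=\ell(t)=0$. A step along any relation raises the level by at most $1$.

\begin{lemma}\label{zeta}
The formula $\zeta_N$ is valid, but $\zeta_N\notin\Th(\M_N)$.
\end{lemma}

\begin{proof}
In a model, $\Diamond_N$ is the diamond of a composite relation. If the antecedent holds at $w$, a witness $a$ for $\Op_1^xPx$ at the end of the path makes $\Diamond_N(\neg Py\wedge Pa)$ true at $w$. This formula begins with $\DB_1$, and $\DB_1\xi\to\K_1\DB_1\xi$ is valid. So the consequent holds.

In $\M_N$, assign $-1$ to $y$. At $r$, the formula $\DB_1\xi$ is equivalent to $\xi$. The path $r,(1,0),\dots,(N,0)$ verifies the antecedent, with witness $0$. The consequent fails at $r$, because no world distinguishes two negative integers by $P$.
\end{proof}

The next lemma says that witnesses outside $D^-$ are needed only at level $N$, as long as the parameters come from $D^-$.

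\begin{lemma}\label{old}
Let $\ell(v)<N$ and $\sigma:\X\to D^-$. If $\M_N,v,\sigma\vDash\Op_i^x\phi$, then $\M_N,v,\sigma[x\mapsto a]\vDash\K_i\phi$ for some $a\in D^-$.
\end{lemma}

\begin{proof}
Let $b$ be a witness. We may assume $b\geq0$, so $v\neq r$. Let $E=\sigma[FV(\Op_i^x\phi)]$, a finite subset of $D^-$, and choose $a\in D^-\setminus E$. If $v=t$, transposing $a$ and $b$ is an automorphism of the submodel generated by $t$, and we are done.

Let $v=(k,m)$ and choose $m'>\max(m,b)$. Since $k<N$, we have $(k,m)R_i(k,m')$. By transitivity, $\K_i\phi(b)$ holds at $(k,m')$. Take a permutation $f$ of $\mathbb{Z}$ such that
\[
f(j)=j-m'+m\ \text{ for }j\geq m',\qquad f(b)=a,\qquad f(e)=e\ \text{ for }e\in E.
\]
It exists because $\{j\mid j<m'\}$ and $\{j\mid j<m\}$ are countably infinite and contain $E\cup\{b\}$ and $E\cup\{a\}$, respectively.

The sets $U_h=\{t\}\cup\{(l,j)\mid j\geq h\}$ are closed under all the relations. The map $(l,j)\mapsto(l,f(j))$, $t\mapsto t$, together with $f$ on objects, is an isomorphism from the submodel on $U_{m'}$ to the submodel on $U_m$. It sends $(k,m')$ to $v$ and $b$ to $a$, and fixes $E$. Hence $\K_i\phi(a)$ holds at $v$.
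\end{proof}

\begin{lemma}\label{instances}
Every instance of a sound rule is sound.
\end{lemma}

\begin{proof}
Let the premises of the instance be valid in a model, and fix an assignment $\sigma$. Reinterpret each predicate $Q$ of the rule at each world $v$ as the set of tuples $\bar a$ such that $\xi_Q$ holds at $v$ under $\sigma[\bar z\mapsto\bar a]$. For assignments agreeing with $\sigma$ on the parameters, a subformula $\pi$ of the rule is true in the new model exactly where $\pi^*$ is true in the old one. The parameters do not occur in the rule, so its premises are valid in the new model. Hence so is $\pi_0$, and $\pi_0^*$ is true everywhere under $\sigma$ in the old model.
\end{proof}

\begin{lemma}\label{local}
For each sound rule there is a number $n$ such that $\Th(\M_N)$ is closed under all its instances whenever $N\geq n$. For an axiom, $n$ can be taken to be its modal depth.
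\end{lemma}

\begin{proof}
Let the rule be $\pi_1,\dots,\pi_k/\pi_0$. There is a $d$ with the following property:
\begin{quote}
$(*)$ In any model, if the premises hold under all assignments at every world reachable from $w$ in at most $d$ steps, then $\pi_0$ holds at $w$ under all assignments.
\end{quote}
Suppose not. Models form an elementary class of two-sorted structures, and truth of a fixed formula is first-order expressible. By compactness, there is a model in which $\pi_0$ fails at some $w$, while the premises hold under all assignments at every world reachable from $w$. The submodel generated by $w$ is again a model, because $R_i^\B\subseteq R_i$. This contradicts soundness. For an axiom we can take $d=0$.

Put $n=d+\max_{0\leq j\leq k}\mathrm{md}(\pi_j)$ and let $N\geq n$. Consider an instance with $\pi_1^*,\dots,\pi_k^*\in\Th(\M_N)$. Deleting $r$ leaves a generated substructure with constant domain. By Lemma~\ref{instances}, $\pi_0^*$ therefore holds at all worlds other than $r$.

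Now fix $\sigma:\X\to D^-$. Let $\M'$ be the model with the frame of $\M_N$ and constant domain $D^-$ in which each predicate $Q$ of the rule is interpreted by
\[
\rho'(Q,v)=\{\bar a\text{ from }D^-\mid\M_N,v,\sigma[\bar z\mapsto\bar a]\vDash\xi_Q\}.
\]
Let $\pi$ be a subformula of the rule, with bound variables chosen distinct from the parameters. Let $\sigma':\X\to D^-$ agree with $\sigma$ on the parameters. We claim that
\begin{equation}\label{agree}
\M',v,\sigma'\vDash\pi\iff\M_N,v,\sigma'\vDash\pi^*
\qquad\text{whenever }\ell(v)+\mathrm{md}(\pi)\leq N.
\end{equation}
The bound involves only $\pi$; the substituted formulas may have any depth.

We prove \eqref{agree} by induction on $\pi$. The atomic cases, including identity, hold by definition, and the Boolean cases are immediate. For $\K_i$, use that a step raises the level by at most $1$. If $\pi=\Op_i^x\lambda$, then $\ell(v)<N$. By Lemma~\ref{old}, $\pi^*$ holds at $v$ in $\M_N$ iff there is $a\in D^-$ such that $\lambda^*$ holds at all $R_i$-successors of $v$ under $\sigma'[x\mapsto a]$. By induction, this is the truth condition for $\pi$ in $\M'$.

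Worlds reachable from $r$ in at most $d$ steps have level at most $d$. By \eqref{agree}, and since the parameters do not occur in the rule, the premises hold at these worlds of $\M'$ under all assignments. By $(*)$, $\M',r,\sigma\vDash\pi_0$. Another application of \eqref{agree} gives $\M_N,r,\sigma\vDash\pi_0^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{negative}]
Take a calculus consisting of finitely many rules and a set of axioms of bounded modal depth. By Lemma~\ref{local}, for all sufficiently large $N$, the set $\Th(\M_N)$ is closed under all their instances. It is also closed under substitution of variables, so it contains every theorem of the calculus. By Lemma~\ref{zeta}, it omits the valid formula $\zeta_N$.
\end{proof}

\end{document}
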